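\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Time-optimal Synthesis for the Convexified Reeds--Shepp Vehicle on a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article considers a convexified Reeds--Shepp (CRS) vehicle on the unit sphere, with speed in $[-1,1]$ and turning rate in $[-U,U]$. Earlier work gives finite lists that contain a time-optimal path. For $U\ge1$, we determine which listed paths are optimal. Up to symmetry, ten path types with closed-form angles suffice. When the terminal quaternion has positive coordinates, a path of eight of these types is optimal as soon as its angles lie in explicit ranges, and the other two types compete only with each other. The optimal path is unique for almost every terminal configuration, and the list is minimal. It has 52 segment sequences for $U>\sqrt2$, 48 for $1<U\le\sqrt2$, and 32 for $U=1$. Four segments always suffice if $1\le U\le\sqrt2$, while five suffice and are sometimes needed if $U>\sqrt2$. The largest minimum time is $2\arccos(1/U)+2\arccos(-1/U^2)/\sqrt{1+U^2}$. A known change of variables transfers the results to $0<U<1$.
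\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{inimum-time} paths are basic components of motion planners, and their durations define the distance by which a planner compares configurations. They are usually found in two stages. First, necessary conditions reduce the search to a finite \emph{sufficient list} of path types. Second, a \emph{synthesis} determines where each type is optimal. Only the second stage shows whether every listed type is needed, and it allows a path to be certified without computing its competitors.

This paper carries out the second stage for the convexified Reeds--Shepp (CRS) vehicle on a sphere. The model was studied by Li, Kumar, Darbha and Zhou \cite{li}, who showed that it also describes a satellite with two reaction wheels and a spherical rolling robot. Their main theorem gives, for a turning-rate bound $U\ge1$, a sufficient list of 23 types with at most six segments. In the language of attitude control, Billig \cite{billig} had obtained a list with at most five segments. In both works the optimal path is selected by solving for all listed paths and comparing their times.

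For $U\ge1$, our contributions are the following.

1) A sufficient condition for global optimality. After a reduction by symmetry to terminal quaternions with positive coordinates, eight of the ten types in Table~\ref{tab:types} need no comparison. The other two need to be compared only with each other.

2) Uniqueness of the optimal path for almost every terminal configuration, and a list from which no segment sequence can be removed.

3) The critical value $U=\sqrt2$, up to which four segments suffice and beyond which five are sometimes needed.

4) A formula for the largest minimum time.

5) An open set of terminal configurations for which the non-convexified Reeds--Shepp (RS) problem on the sphere has no shortest path.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:form} sets up the problem. Section~\ref{sec:brief} introduces the candidate paths and derives the synthesis from four key lemmas, which are proved in Section~\ref{sec:key}. Section~\ref{sec:unique} treats uniqueness and the largest minimum time, and collects the results in Theorem~\ref{thm:main}. Section~\ref{sec:gen} explains how paths are computed, and Section~\ref{sec:concl} concludes. Table~\ref{tab:symbols} lists the recurring symbols.

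\begin{table}[h]
\centering
\caption{Key symbols}
\label{tab:symbols}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$U$ & Turning-rate bound ($U_{max}$ in \cite{li})\\
$r,\ s$ & $1/\sqrt{1+U^2}$ and $Ur$\\
$\lambda,\ \kappa$ & $\sqrt{s^2-r^2}$ and $2rs$\\
$\beta,\ \gamma,\ \chi$ & $\arccos(-1/U^2)$, $\beta/2$ and $\arccos(1/U)$\\
$a,\ b$ & Tight-turn axes $s\qi+r\qj$ and $-s\qi+r\qj$\\
$t_1,\ m,\ t_2$ & First, middle and last half-angles\\
$t_\pm,\ S$ & $t_1\pm t_2$ and $\sin m$\\
$h_r,\ h_s$ & $4r^2S^2$ and $4s^2S^2$\\
$\delta,\ \tau$ & $\chi-m$ and $\pi-2\chi+m$\\
$\cO$ & Unit quaternions with four positive coordinates\\
$\iota$ & Imaginary unit of $\mathbb C$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\subsection{Time-optimal Paths in the Plane}
Sufficient lists were found by Dubins \cite{dubins} for a car that only moves forward, and by Reeds and Shepp \cite{rs} for a car that can reverse. Sussmann and Tang \cite{st} used the convexified model and Pontryagin's Maximum Principle (PMP) to shorten the latter list. Sou\`eres and Laumond \cite{sl} then obtained the planar synthesis by using the symmetries of the problem and determining the domain of each path type. Our result is a spherical counterpart of theirs.

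\subsection{Time-optimal Paths on a Sphere and on $SO(3)$}
Spherical Dubins paths are studied in \cite{darbha,linhong}. For the spherical CRS vehicle, the list of \cite{li} includes the types $C|C_\beta GC_\beta|C$, $C|C_\mu C_\mu|C_\mu C$ and $CC_\mu|C_\mu C_\mu|C_\mu C$, in the notation recalled below.

Billig \cite{billig} minimizes a weighted total angle of rotation about two axes. With equal weights and the two tight-turn axes, this is the CRS problem. His Theorems 2.1 and 2.2 already dispense with the last two of the types just named. They give at most four segments for $U=1$, and they keep two five-segment patterns for every $U>1$. Aiello \emph{et al.} \cite{aiello} derive related necessary conditions algebraically, and Sigalotti \cite{sigalotti} proves a five-arc bound for short trajectories of generic driftless two-input systems in dimension three.

All our path types occur in \cite{billig,li}, and for $U=1$ our segment sequences are those of \cite[Theorem 1.1]{billig}. The use of quaternions and of half-turn identities also follows \cite{billig}. The new part is the proof of optimality and its consequences. In particular, one of Billig's five-segment patterns is never needed, and the other is needed exactly when $U>\sqrt2$. When the controls range over a disc instead of a rectangle, the cut locus and the distance on $SO(3)$ are known \cite{br,bz}.

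Our proof follows the classical idea that a field of extremals with a continuous cost is optimal, as in Boltyanskii's regular synthesis \cite{bolt}. We prove the version that we need, and we do not rely on the earlier lists.

\section{Problem Formulation}\label{sec:form}

\subsection{The spherical CRS problem}
The configuration $\mathbf R=[\mathbf{X_v},\mathbf{T_v},\mathbf{N_v}]\in SO(3)$ consists of the position, the heading and the lateral direction. It satisfies
\begin{equation}\label{eq:model}
\begin{gathered}
\dot{\mathbf X}_{\mathbf v}=v\mathbf{T_v},\qquad
\dot{\mathbf T}_{\mathbf v}=-v\mathbf{X_v}+u_g\mathbf{N_v},\\
\dot{\mathbf N}_{\mathbf v}=-u_g\mathbf{T_v},
\end{gathered}
\end{equation}
with measurable controls $|v|\le1$ and $|u_g|\le U$. The task is to steer $\mathbf{I_3}$ to a given $\mathbf{R_f}$ in least time. We assume $U\ge1$, except in Remark~\ref{rem:small}.

As in \cite{li}, the letters $L,R,G$ stand for $u_g=U,-U,0$, and the superscripts $+,0,-$ for $v=1,0,-1$. Tight turns $L^\pm,R^\pm$ are $C$ segments, and turns in place $L^0,R^0$ are $T$ segments. A bar marks a cusp and a subscript gives a rotation angle. A \emph{word} is a sequence of letters with their superscripts.

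\subsection{Quaternion form and symmetries}
Identify the basis vectors $e_1,e_3,-e_2$ of $\mathbb R^3$ with the quaternion units $\qi,\qj,\qk$. A rotation is represented by a pair $\pm q$ of unit quaternions, $q=w+x\qi+y\qj+z\qk\in\mathbb S^3$. We measure duration by the \emph{cost} $\ell=\text{time}/(2r)$. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:quat}
\frac{dq}{d\ell}=qu,\qquad u\in\cU=\operatorname{conv}\{\pm a,\pm b\},\qquad q(0)=1 .
\end{equation}
The controls of $L^+,R^+,R^-,L^-,G^+,L^0$ are $a,b,-a,-b,r\qj,s\qi$. A $C$, $G$ or $T$ segment of angle $2t$ costs $t$, $t/r$ or $t/s$, respectively. Let $D(q)$ be the infimum of the costs of paths ending at $q$ or $-q$. We will use $r^2+s^2=1$, $r\le s$, and
\begin{equation}\label{eq:const}
\begin{gathered}
a\cdot b=-\lambda^2,\quad a\times b=\kappa\qk,\quad \cot\gamma=\lambda,\\
\sin\gamma=\frac1{\sqrt2\,s},\quad \sin\chi=\frac\lambda s,\quad\cos\chi=\frac rs .
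\end{gathered}
\end{equation}

Three operations on paths preserve the cost. Exchanging $L$ and $R$ changes the signs of $x$ and $z$ at the endpoint. Exchanging $+$ and $-$ changes the signs of $y$ and $z$. Applying the controls in reverse order changes the sign of $z$. Indeed, the first two sign changes are automorphisms of the quaternions, the third is an anti-automorphism, and all three preserve $\cU$. They generate eight \emph{symmetries}. Together with $q\mapsto-q$ these give every sign change, so it suffices to treat endpoints in the closure $\overline\cO$ of
\[
\cO=\{q\in\mathbb S^3:\ w,x,y,z>0\}.
\]

\subsection{Coordinates adapted to the first and last turns}
Define the complex coordinates
\begin{align*}
Z_{aa}&=w+\iota(sx+ry), & W_{aa}&=sy-rx+\iota z,\\
Z_{bb}&=w+\iota(ry-sx), & W_{bb}&=-rx-sy+\iota z,\\
Z_{ab}&=rw-sz+\iota y, & W_{ab}&=sw+rz+\iota x,\\
Z_{ba}&=rw+sz+\iota y, & W_{ba}&=sw-rz-\iota x .
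\end{align*}
None of them vanishes on $\cO$. They are a form of generalized Euler angles.

\begin{lem}\label{lem:coord}
Let $A,B\in\{a,b\}$. Replacing $q$ by $e^{tA}qe^{t'B}$ multiplies $Z_{AB}$ by $e^{\iota(t+t')}$ and $W_{AB}$ by $e^{\iota(t-t')}$. Moreover, $|Z_{AB}|^2+|W_{AB}|^2=1$ and $A\cdot(qB\bar q)=1-2|W_{AB}|^2$.
\end{lem}
\begin{proof}
In the four cases, let $(q_1,q_2)$ be $(1,s\qj-r\qi)$, $(1,-r\qi-s\qj)$, $(r-s\qk,s+r\qk)$ and $(r+s\qk,s-r\qk)$. Then $Aq_1=q_1B$ and $Aq_2=-q_2B$. The real and imaginary parts of $Z_{AB},W_{AB}$ are the coordinates of $q$ in the orthonormal basis $q_1,Aq_1,q_2,Aq_2$. The claims follow, using $A\cdot(qB\bar q)=\langle Aq,qB\rangle$ for the last one.
\end{proof}

\section{Brief Analysis of the Candidate Paths}\label{sec:brief}

\begin{table*}[t]
\centering
\caption{Path types. In $P_n$ all three half-angles are positive. Type 0 is used only in the proofs.}
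\label{tab:types}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cllllc}
\toprule
$n$ & Word & Endpoint $E_n(t_1,m,t_2)$ & Range $P_n$ & Cost $\ell_n$ & Symmetric words\\
\midrule
1 & $L^+G^+L^+$ & $e^{t_1a}e^{m\qj}e^{t_2a}$ & $t_1,t_2<\gamma,\ m<\pi/2$ & $t_++m/r$ & 4\\
2 & $L^+G^+R^+$ & $e^{t_1a}e^{m\qj}e^{t_2b}$ & $t_1,t_2<\gamma,\ m<\pi/2$ & $t_++m/r$ & 4\\
3 & $L^+L^0L^+$ & $e^{t_1a}e^{m\qi}e^{t_2a}$ & $t_1,t_2,m<\pi/2$ & $t_++m/s$ & 4\\
4 & $L^-L^0L^+$ & $e^{-t_1b}e^{m\qi}e^{t_2a}$ & $t_1,t_2,m<\pi/2$ & $t_++m/s$ & 4\\
5 & $L^-|L^+R^+$ & $e^{-t_1b}e^{ma}e^{t_2b}$ & $t_1,t_2<m<\gamma$ & $t_++m$ & 8\\
6 & $L^-|L^+_\beta G^+L^+$ & $e^{-t_1b}e^{\gamma a}e^{m\qj}e^{t_2a}$ & $t_1,t_2<\gamma,\ m<\chi$ & $t_++\gamma+m/r$ & 8\\
7 & $L^-|L^+_\beta G^+R^+$ & $e^{-t_1b}e^{\gamma a}e^{m\qj}e^{t_2b}$ & $t_1,t_2<\gamma,\ m<\chi$ & $t_++\gamma+m/r$ & 8\\
8 & $L^-|L^+_\beta G^+R^+_\beta|R^-$ & $e^{-t_1b}e^{\gamma a}e^{m\qj}e^{\gamma b}e^{-t_2a}$ & $t_1,t_2<\gamma,\ m<2\chi-\pi/2$ & $t_++2\gamma+m/r$ & 4\\
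9 & $L^-|L^+R^+|R^-$ & $e^{-t_1b}e^{ma}e^{mb}e^{-t_2a}$ & $t_1,t_2<m<\gamma,\ h_r<1$ & $t_++2m$ & 4\\
10 & $R^-L^-|L^+R^+$ & $e^{-t_1a}e^{-mb}e^{ma}e^{t_2b}$ & $t_1,t_2<m<\gamma,\ h_s<1$ & $t_++2m$ & 4\\
\midrule
0 & $R^-L^-|L^+R^+|R^-$ & $e^{-t_1a}e^{-mb}e^{ma}e^{mb}e^{-t_2a}$ & $t_1,t_2<m<\gamma,\ h_s<1$ & $t_++3m$ & --\\
\bottomrule
\end{tabular}
\end{table*}

\begin{table*}[t]
\centering
\caption{Endpoint equations and Jacobian signs}
\label{tab:end}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccllc}
\toprule
$n$ & $AB$ & $Z_{AB}(E_n)$ & $W_{AB}(E_n)$ & $\sgn J_n$\\
\midrule
1 & $aa$ & $(\cos m+\iota r\sin m)e^{\iota t_+}$ & $s\sin m\,e^{\iota t_-}$ & $-$\\
2 & $ab$ & $(r\cos m+\iota\sin m)e^{\iota t_+}$ & $s\cos m\,e^{\iota t_-}$ & $+$\\
3 & $aa$ & $(\cos m+\iota s\sin m)e^{\iota t_+}$ & $-r\sin m\,e^{\iota t_-}$ & $-$\\
4 & $ba$ & $r\cos m\,e^{-\iota t_-}$ & $(s\cos m-\iota\sin m)e^{-\iota t_+}$ & $+$\\
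5 & $bb$ & $(\cos m-\iota\lambda^2S)e^{-\iota t_-}$ & $-\kappa S\,e^{-\iota t_+}$ & $+$\\
6 & $ba$ & $s\cos\delta\,e^{\iota(\gamma-t_-)}$ & $-(r\cos\delta+\iota\sin\delta)e^{\iota(\gamma-t_+)}$ & $-$\\
7 & $bb$ & $-\iota s\sin\delta\,e^{\iota(\gamma-t_-)}$ & $(-r\sin\delta+\iota\cos\delta)e^{\iota(\gamma-t_+)}$ & $+$\\
8 & $ba$ & $(r\cos\tau-\iota\sin\tau)e^{\iota(2\gamma-t_+)}$ & $s\cos\tau\,e^{-\iota t_-}$ & $+$\\
9 & $ba$ & $r(1+2\lambda^2S^2+\iota\sin2m)e^{-\iota t_+}$ & $s(1-h_r)e^{-\iota t_-}$ & $+$\\
10 & $ab$ & $r(1-h_s)e^{-\iota t_-}$ & $s(1-2\lambda^2S^2+\iota\sin2m)e^{-\iota t_+}$ & $+$\\
0 & $aa$ & $\big(\cos m+\iota S(1-2\kappa^2S^2)\big)e^{-\iota t_+}$ & $2\kappa S^2(-\lambda^2S+\iota\cos m)e^{-\iota t_-}$ & $-$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{The path types and their endpoints}
Table~\ref{tab:types} defines eleven families of paths, each parametrized by an open polytope $P_n$. The polytopes $P_6$ and $P_7$ are empty exactly when $U=1$, and $P_8$ is empty exactly when $U\le\sqrt2$. Empty types are disregarded.

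\begin{defn}
A \emph{candidate} is a path of a type $n\in\{1,\dots,10\}$ with parameters in the closure $\overline P_n$. For $0\le n\le10$, we put $V_n=E_n(P_n)\cap\cO$.
\end{defn}

Orient $\mathbb S^3$ by the frame $(\qi,\qj,\qk)$ at $1$. Let $\partial_1,\partial_m,\partial_2$ denote the derivatives of $E_n$ in $t_1,m,t_2$, and let $J_n=\det(\partial_1,\partial_m,\partial_2)$.

\begin{lem}\label{lem:end}
The equations of Table~\ref{tab:end} hold for all real parameters, and on $P_n$ the Jacobian $J_n$ has the sign shown there. A point of $\cO$ has at most one preimage in $\overline P_n$.
\end{lem}
\begin{proof}
Direct multiplication gives
\begin{align}
e^{ma}e^{mb}&=1-2r^2S^2+r\sin2m\,\qj+\kappa S^2\qk,\label{eq:ab}\\
e^{-mb}e^{ma}&=1-2s^2S^2+s\sin2m\,\qi+\kappa S^2\qk,\label{eq:ba}\\
e^{ta}be^{-ta}&=\cos2t\,b-2\lambda^2\sin^2t\,a+\kappa\sin2t\,\qk,\label{eq:Ada}\\
e^{tb}ae^{-tb}&=\cos2t\,a-2\lambda^2\sin^2t\,b-\kappa\sin2t\,\qk.\label{eq:Adb}
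\end{align}
At $m=\gamma$, \eqref{eq:ba} is the half-turn $\sin\chi\,\qi+\cos\chi\,\qk$. Conjugating by $\qk$ gives $e^{\gamma b}e^{-\gamma a}=-\sin\chi\,\qi+\cos\chi\,\qk$. Hence
\begin{equation}\label{eq:half}
\begin{aligned}
e^{\gamma a}e^{m\qj}&=e^{\gamma b}(\sin\delta\,\qi+\cos\delta\,\qk),\\
e^{\gamma a}e^{m\qj}e^{\gamma b}&=e^{\gamma b}e^{-\tau\qj}e^{\gamma a}.
\end{aligned}
\end{equation}
Lemma~\ref{lem:coord} now yields the table. Types 6--8 use \eqref{eq:half}, types 9 and 10 use \eqref{eq:ab} and \eqref{eq:ba}, and type 0 uses \eqref{eq:Adb} with $t=-m$.

Write $E_n=e^{t_1A'}M(m)e^{t_2B'}$ with $A'=\pm A$ and $B'=\pm B$. Left and right translations are orientation-preserving isometries, so
\[
J_n=\det\Big(A',\frac{dM}{dm}\bar M,MB'\bar M\Big)=\frac12\frac{d}{dm}\big(A'\cdot MB'\bar M\big).
\]
Thus $J_n=-\frac d{dm}|W_{AB}|^2$ if $A'$ and $B'$ carry the same sign, and $J_n=\frac d{dm}|W_{AB}|^2$ otherwise. The signs can be read from the table. For type 0, note that $|W_{aa}|^2=4\kappa^2S^4(1-\kappa^2S^2)$ and $\kappa^2S^2=r^2h_s<1/2$.

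In particular, $|W_{AB}|$ determines $m$. For an endpoint in $\cO$, the arguments of $Z_{AB}$ and $W_{AB}$ then determine $t_+\in[0,\pi]$ and $t_-\in[-\pi/2,\pi/2]$.
\end{proof}

Consequently $V_n$ is open. The function $f_n=\ell_n\circ E_n^{-1}$ is smooth on $V_n$ and, by compactness, continuous on $E_n(\overline P_n)\cap\cO$.

\subsection{Overview of the synthesis}
We now state the four key results and deduce the synthesis from them. Their proofs follow in Section~\ref{sec:key}. The first says that the paths satisfy the conditions of PMP.

\begin{lem}\label{lem:adj}
Let $q(\ell)$, $0\le\ell\le\ell_n$, be a path of type $n$ with parameters in $P_n$. There is a vector $p(\ell)=\bar q(\ell)p(0)q(\ell)=p_1\qi+p_2\qj+p_3\qk$ such that
\begin{equation}\label{eq:max}
p\cdot u=\max_{\xi\in\cU}p\cdot\xi=1 .
\end{equation}
On the tight turns $p_1p_2\ne0$, except at switching instants. At a switch between two tight turns $p_3\neq0$. The norm $|p|$ is bounded over the paths that end outside any fixed neighborhood of $1$. If the endpoint $q$ lies in $V_n$, then for all $\xi\in\mathbb R^3$
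\begin{equation}\label{eq:grad}
df_n(q\xi)=p(\ell_n)\cdot\xi,\qquad df_n(\xi q)=p(0)\cdot\xi .
\end{equation}
\end{lem}

The second says that the boundaries of the families cancel inside $\cO$. Put $\varepsilon_0=-1$, $\varepsilon_n=1$ for $n\ge1$, and $o_n=\varepsilon_n\sgn J_n$. Thus $o_1=o_3=o_6=-1$, and every other $o_n$ equals $1$.

\begin{lem}\label{lem:faces}
For every smooth 2-form $\eta$ with compact support in $\cO$,
\[
\sum_{n=0}^{10}o_n\int_{\partial P_n}E_n^*\eta=0,\qquad
\sum_{n=0}^{10}o_n\int_{\partial P_n}\ell_n\,E_n^*\eta=0 .
\]
\end{lem}

The last two describe how the regions $V_n$ overlap.

\begin{lem}\label{lem:overlap}
We have $V_0\subset V_9\cap V_{10}$. The functions $f_9,f_{10}$ are defined on $\overline V_0\cap\cO$, and $f_0=\max(f_9,f_{10})$ on $\partial V_0\cap\cO$. On $V_0$, the function $f_9-f_{10}$ takes both signs and has no critical point.
\end{lem}

\begin{lem}\label{lem:count}
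Almost everywhere on $\cO$,
\[
\sum_{n=1}^{10}\mathbf 1_{V_n}=1+\mathbf 1_{V_0}.
\]
\end{lem}

\begin{prop}\label{prop:syn}
Let $U\ge1$. Every $q\in\overline\cO$ is the endpoint of an optimal candidate. If $q\in\cO$, then:

(i) a candidate of type 1--8 that ends at $q$ is optimal;

(ii) a candidate of type 9 or 10 that ends at $q$ is optimal unless a candidate of the other of these two types reaches $q$ sooner.

\noindent Moreover, $D$ is continuous on $\mathbb S^3\setminus\{\pm1\}$.
\end{prop}
\begin{proof}
\underline{Step 1: The costs define a continuous function.}
Put $\tilde F=\sum_{n=0}^{10}\varepsilon_nf_n\mathbf 1_{V_n}$. For $\eta$ as in Lemma~\ref{lem:faces}, a change of variables and Stokes' theorem give
\[
\int_\cO\tilde F\,d\eta=\sum_no_n\int_{P_n}\ell_n\,dE_n^*\eta=-\sum_n\varepsilon_n\int_{V_n}df_n\wedge\eta ,
\]
because the boundary terms cancel. By Lemma~\ref{lem:adj}, the distributional differential of $\tilde F$ is therefore locally bounded. After a change on a null set, $\tilde F$ is locally Lipschitz on $\cO$.

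By Lemma~\ref{lem:overlap}, the function $(f_0-\max(f_9,f_{10}))\mathbf 1_{V_0}$ is continuous on $\cO$. It vanishes off $V_0$, and its gradient in $V_0$ is bounded away from the point $1$. It is thus locally Lipschitz as well. Let $F$ be its sum with $\tilde F$. By Lemmas~\ref{lem:overlap} and~\ref{lem:count} and continuity,
\begin{equation}\label{eq:F}
F=\begin{cases}
f_n&\text{on }V_n,\ 1\le n\le8,\\
f_n&\text{on }V_n\setminus\overline V_0,\ n=9,10,\\
\min(f_9,f_{10})&\text{on }V_0 .
\end{cases}
\end{equation}
These open sets have full measure in $\cO$, since $\partial V_0\cap\cO\subset E_0(\partial P_0)$ is null.

\underline{Step 2: $F$ is a lower bound.}
The set $\cO$ is geodesically convex and $dF$ is bounded away from the point $1$. Hence $F$ extends continuously to $\overline\cO\setminus\{1\}$. Requiring invariance under all sign changes extends it to a locally Lipschitz function on $\mathbb S^3\setminus\{\pm1\}$. By \eqref{eq:max}--\eqref{eq:F}, for almost every $q\in\cO$,
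\begin{equation}\label{eq:sub}
dF(q\xi)\le1\quad\text{and}\quad dF(\xi q)\le1\qquad(\xi\in\cU).
\end{equation}
The sign changes preserve or interchange these two conditions, so \eqref{eq:sub} holds almost everywhere on $\mathbb S^3$.

Let $q(\ell)$ be any solution of \eqref{eq:quat}, of cost $\ell_f$, with $q(\ell_f)\ne\pm1$. By Fubini's theorem, for almost every $g\in\mathbb S^3$ the curve $gq(\ell)$ avoids $\pm1$ and satisfies \eqref{eq:sub} for almost every $\ell$. For such $g$,
\[
F(gq(\ell_f))\le F(g)+\ell_f .
\]
Since $e^{ta}e^{m\qj}\in\cO$ for small $t,m>0$, we can choose these $g$ in $V_2$ with parameters tending to zero. Then $g\to1$ and $F(g)\to0$, so $F(q(\ell_f))\le\ell_f$. Thus $F\le D$.

\underline{Step 3: The bound is attained.}
By \eqref{eq:F}, a dense set of points $q\in\overline\cO$ is reached by candidates of cost $F(q)$. By compactness of the $\overline P_n$, so is every $q\in\overline\cO\setminus\{1\}$. Hence $F=D$, and the first assertion follows, the point $1$ being trivial.

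A candidate ending in $\cO$ is a limit of paths of the same type that have parameters in $P_n$ and end in the sets listed in \eqref{eq:F}. For $n\le8$ these paths are optimal, which gives (i). For $n=9,10$, each of them is optimal or is beaten by an optimal path of the other type. Passing to a subsequence gives (ii).
\end{proof}

\section{Detailed Analysis of the Candidate Paths}\label{sec:key}

\subsection{Adjoint vectors}
\begin{proof}[Proof of Lemma~\ref{lem:adj}]
A vector of the stated form solves $dp/d\ell=2p\times u$, and $\max_\cU p\cdot\xi=\max(|p\cdot a|,|p\cdot b|)$. Along $L^+$ the product $p\cdot a$ is constant. If it equals $1$ and $|p\cdot b|<1$, then $p_1,p_2>0$ and $a$ is the only maximizer. Changing the sign of $p_1$ or of $p_2$ while reversing time transfers statements about $L^+$ to the other tight turns.

On $G^+$ take $p=\qj/r$, and on $L^0$ take $p=\qi/s$. These are constant solutions satisfying \eqref{eq:max}. Continue them along $L^+$ for a half-angle $t$ of either sign. By \eqref{eq:Ada}, $p\cdot b$ equals $1-4s^2\sin^2t$ in the first case and $-1+4r^2\sin^2t$ in the second. These values lie in $(-1,1)$ for $0<|t|<\gamma$ and $0<|t|<\pi/2$, respectively. This settles types 1--4.

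For $0<m\le\gamma$ with $m<\pi/2$, put
\[
\zeta=\frac{1-2r^2S^2}{rs\sin2m}>0,\qquad \zeta'=\frac{1-2s^2S^2}{rs\sin2m}\ge0 .
\]
Here $\zeta'=0$ exactly when $m=\gamma$. Start $L^+$ with $p=\qi/s+\zeta\qk$. Then
\[
p\cdot b=-1+4r^2\sin^2t+\kappa\zeta\sin2t,\qquad \tfrac d{dt}(p\cdot b)=2\kappa p_3 ,
\]
so $p=\qj/r+\zeta'\qk$ at $t=m$. The function $p_3$ is a linear combination of $\cos2t$ and $\sin2t$ that is positive at $0$ and nonnegative at $m<\pi/2$. It is therefore positive in between, and $p\cdot b$ increases from $-1$ to $1$. By symmetry, the cycle $L^+R^+R^-L^-$ with half-angles $m$ carries $p$ through
\[
\qi/s+\zeta\qk,\quad \qj/r+\zeta'\qk,\quad-\qi/s+\zeta\qk,\quad-\qj/r+\zeta'\qk
\]
and back to its initial value. Types 5, 9, 10 and 0 are subpaths of the repeated cycle. Types 6--8 are obtained by joining the cycle with half-angle $\gamma$, at $p=\qj/r$, to the solutions of the preceding paragraph. The norm $|p|$ is unbounded only as $m\to0$ in types 5, 9, 10 and 0, and then the endpoint tends to $1$.

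Finally, increase the cost of one segment, with control $u$, at unit rate. The endpoint $q$ moves with velocity $\xi q$, where $\xi=q(\ell)u\bar q(\ell)$ for any $\ell$ on that segment, and $p(0)\cdot\xi=p(\ell)\cdot u=1$. The vectors $\partial_1,\partial_m,\partial_2$ are linear combinations of such velocities, and they span the tangent space. This proves the second formula in \eqref{eq:grad}, which is equivalent to the first.
\end{proof}

\subsection{Paths shared by two types}
\begin{table}[h]
\centering
\caption{Pairs of faces that carry the same paths}
\label{tab:pairs}
\begin{tabular}{cclcl}
\toprule
Group & Type & Face & Type & Face\\
\midrule
A & 1 & $t_2=0$ & 2 & $t_2=0$\\
  & 3 & $t_1=0$ & 4 & $t_1=0$\\
  & 6 & $t_2=0$ & 7 & $t_2=0$\\
  & 4 & $m=0,\ t_2\ge\gamma$ & 6 & $m=0$\\
\midrule
B & 1 & $t_1=\gamma$ & 6 & $t_1=0$\\
  & 2 & $t_1=\gamma$ & 7 & $t_1=0$\\
  & 7 & $t_2=\gamma$ & 8 & $t_2=0$\\
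  & 5 & $m=\gamma$ & 7 & $m=0$\\
  & 9 & $m=\gamma$ & 8 & $m=0$\\
  & 5 & $t_2=m$ & 9 & $t_2=0$\\
  & 5 & $t_1=m$ & 10 & $t_1=0$\\
  & 9 & $t_1=m$ & 0 & $t_1=0$\\
  & 10 & $t_2=m$ & 0 & $t_2=0$\\
\midrule
C & 2 & $m=0$ & 5 & $t_1=0$\\
  & 4 & $m=0,\ t_2\le\gamma$ & 5 & $t_2=0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:faces}]
The Appendix verifies two facts. Only the faces in Table~\ref{tab:pairs} can carry paths that end in $\cO$. Among paths ending in $\cO$, the two faces in each row carry exactly the same ones, and hence the same endpoints and costs. It remains to compare orientations.

In group A, the same variable is at its lower bound on both faces, and the other two variables agree up to a shift. The boundary orientations agree, and the two values of $o_n$ are opposite.

In group B, one variable is at its upper bound on the first face and at its lower bound on the second, and the other two variables agree. The boundary orientations are opposite, and the values of $o_n$ agree.

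In group C, both faces are lower bounds, and they are identified by a transposition of two variables. Again the orientations are opposite and the values of $o_n$ agree. Each row therefore contributes zero to both sums.
\end{proof}

\subsection{Paths with four tight turns}
\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Fix $m_0$ and write $Q(\sigma_1,\sigma_2)=E_0(\sigma_1,m_0,\sigma_2)$. Suppose that $(\sigma_1,m_0,\sigma_2)\in\overline P_0$ and $Q(\sigma_1,\sigma_2)\in\cO$. By the Appendix, $Q$ stays in $\cO$ when $\sigma_1$ or $\sigma_2$ is decreased to $0$. Also
\[
Q(\sigma,0)=E_{10}(\sigma,m_0,m_0),\qquad Q(0,\sigma)=E_9(m_0,m_0,\sigma).
\]
The formula for $J_n$ in Lemma~\ref{lem:end} shows that $J_9,J_{10}>0$ and $J_0<0$ also at boundary parameters whose endpoint is in $\cO$.

\underline{Step 1: $Q(0,\sigma)\in V_{10}$ for $0<\sigma\le\sigma_2$.}
Lift the curve $Q(0,\sigma)=Q(0,0)e^{-\sigma a}$ through $E_{10}$, starting from $(0,m_0,m_0)$. Its velocity is
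\[
\nu=\dot t_1\partial_1+\dot m\,\partial_m+\dot t_2\partial_2 .
\]
The lift could leave $\overline P_{10}$ only through $t_1=0$ or $t_2=m$. We show that it points strictly inward on both faces.

With $M$ as in Lemma~\ref{lem:end}, represent the tangent vector $e^{-t_1a}M\xi e^{t_2b}$ by $\xi$. Then $\partial_2=b$, and by \eqref{eq:Ada} and \eqref{eq:Adb}, modulo $b$,
\begin{align*}
\partial_m&\equiv(1+2\lambda^2S^2)a+\kappa\sin2m\,\qk,\\
\nu&\equiv-\cos2t_2\,a+\kappa\sin2t_2\,\qk .
\end{align*}
Since $0<t_2\le m<\pi/4$,
\begin{align*}
\dot t_1J_{10}&=\det(\nu,\partial_m,\partial_2)\\
&=\kappa^2\big[\cos2t_2\sin2m+(1+2\lambda^2S^2)\sin2t_2\big]>0 .
\end{align*}
On the face $t_2=m$,
\[
(\dot t_2-\dot m)J_{10}=\det(\partial_1,\partial_m+\partial_2,\nu)=J_0(t_1,m,0)<0 .
\]
So the lift enters $P_{10}$ at once and remains there.

\underline{Step 2: $Q(\sigma,0)\in V_9$ for $0<\sigma\le\sigma_1$.}
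Lift $Q(\sigma,0)=e^{-\sigma a}Q(0,0)$ through $E_9$, starting from $(m_0,m_0,0)$. The faces to consider are $t_2=0$, $t_1=m$ and, if $U>\sqrt2$, $m=\gamma$. Represent $e^{-t_1b}\xi Me^{-t_2a}$ by $\xi$. Then $\partial_1=-b$ and, modulo $b$,
\begin{align*}
\partial_m&\equiv(1-2\lambda^2S^2)a+\kappa\sin2m\,\qk,\\
\nu&\equiv-\cos2t_1\,a+\kappa\sin2t_1\,\qk .
\end{align*}
For type 9, the condition $y>0$ gives
\begin{equation}\label{eq:t9}
t_+<\arg(1+2\lambda^2S^2+\iota\sin2m)\le\pi/4 .
\end{equation}
Also $2\lambda^2S^2\le\lambda^2/s^2<1$. Therefore
\[
\dot t_2J_9=\kappa^2\big[\cos2t_1\sin2m+(1-2\lambda^2S^2)\sin2t_1\big]>0 .
\]
On the face $t_1=m$,
\[
(\dot t_1-\dot m)J_9=\det(\nu,\partial_m+\partial_1,\partial_2)=J_0(0,m,t_2)<0 .
\]

On the face $m=\gamma$ we have $|W_{ba}|=s(1-2r^2/s^2)<s\lambda^2$. On the other hand, $Q(\sigma,0)$ is of type 10, so it satisfies $\re Z_{ab}\ge0$ and $|W_{ab}|\ge s$. The identity
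\[
\re W_{ba}=\kappa\re Z_{ab}+\lambda^2\re W_{ab},
\]
with $\re W_{ab}>0$ on $\cO$, gives $|W_{ba}|\ge\lambda^2|W_{ab}|\ge s\lambda^2$. Hence this face is not reached, and the lift remains in $P_9$.

\underline{Step 3: Conclusion.}
The point $Q(\sigma_1,\sigma_2)$ is reached by lengthening the first segment of the type-10 path to $Q(0,\sigma_2)$. Since $y$ stays positive, $t_1$ stays below $t_2$. It is also reached by lengthening the last segment of the type-9 path to $Q(\sigma_1,0)$, where $x>0$ keeps $t_2$ below $t_1$. So $f_9$ and $f_{10}$ are defined on $\overline V_0\cap\cO$, and $V_0\subset V_9\cap V_{10}$.

The functions $f_0,f_9,f_{10}$ agree at $Q(0,0)$. Along $Q(0,\sigma)$, the cost $f_0=f_9$ grows at unit rate. By \eqref{eq:grad}, $f_{10}$ grows at the rate $-p(\ell_{10})\cdot a$, which is less than $1$ because $b$ is the only maximizer there. Hence $f_0=f_9>f_{10}$ for $\sigma>0$. In the same way, using $p(0)$, we get $f_0=f_{10}>f_9$ along $Q(\sigma,0)$.

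These curves contain $\partial V_0\cap\cO$ and lie in $\overline V_0$. They exist because $E_0(0,m_0,0)\in\cO$ for small $m_0>0$. This gives the boundary identity and both signs of $f_9-f_{10}$. The same rate computation gives $d(f_9-f_{10})(-qa)>0$ at every $q\in V_0$.
\end{proof}

\subsection{Counting the candidates}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $N=\sum_{n=0}^{10}\varepsilon_n\mathbf 1_{V_n}$. By Stokes' theorem and Lemma~\ref{lem:faces}, $\int_\cO N\,d\eta=0$ for all $\eta$. Since $\cO$ is connected, $N$ is constant almost everywhere. We find the constant near $\qi$.

By Table~\ref{tab:end}, only candidates of types 3 and 4 can end at $\qi$. Indeed, each of the following conditions fails at $\qi$:
\begin{align*}
\re W_{aa}&\ge0\ \ (\text{type }1), & |W_{ab}|&\le s\ \ (\text{type }2),\\
|Z_{ba}|&\ge r\ \ (\text{type }6), & |Z_{bb}|&\le\lambda\ \ (\text{type }7),\\
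|W_{ba}|&\le s\ \ (\text{types }8,9), & \re W_{ab}&>0\ \ (\text{type }10).
\end{align*}
For type 5, $W_{bb}=-r$ forces $t_1=t_2=0$. Then $w=0$ forces $m=\gamma=\pi/2$, so $\lambda=0$ and $Z_{bb}=0\ne-\iota s$.

By compactness, none of these types reaches $q_\theta=\cos\theta\,\qi+\sin\theta\,\qj$ for small $\theta>0$. A type-4 candidate ending at $q_\theta$ would have $m>0$ and
\[
0=z=\kappa\cos m\sin t_1\sin t_2+r\sin m\sin t_+ .
\]
This forces $t_1=t_2$, hence $y=0$, a contradiction. On the other hand, $W_{aa}(q_\theta)\in(-r,0)$ and $\arg Z_{aa}(q_\theta)=\pi/2$. So $q_\theta$ lies in the open set $E_3(P_3)$, with $t_1=t_2$. As $V_0\subset V_{10}$, the points of $\cO$ near $q_\theta$ belong to $V_3$ only. Thus $N=1$.
\end{proof}

\section{Uniqueness and the Largest Minimum Time}\label{sec:unique}

\begin{prop}\label{prop:unique}
Let $U\ge1$. For almost every $q\in\cO$, and for every $q\in V_1\cup\dots\cup V_8$, the optimal path is unique. For each $n\ge1$ with $P_n\ne\emptyset$, there is a nonempty open set on which the unique optimal path has type $n$ and parameters in $P_n$.
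\end{prop}
\begin{proof}
Let $V_n^*$ be the interior of $\{q\in V_n: D(q)=f_n(q)\}$. By \eqref{eq:F}, $V_n^*=V_n$ for $1\le n\le8$. By Lemma~\ref{lem:overlap}, $V_9^*$ and $V_{10}^*$ are nonempty, and the subset of $V_0$ where $f_9=f_{10}$ is null. So $V_1^*\cup\dots\cup V_{10}^*$ has full measure.

For small $t,m>0$, the points $e^{ta}e^{m\qj}$, $e^{m\qi}e^{ta}$ and $e^{-tb}e^{2ta}$ lie in $\cO$. So does $e^{\gamma a}e^{m\qj}$ if $U>1$. Perturbing the parameters shows that $V_n\neq\emptyset$ for every nonempty type with $1\le n\le7$. If $U>\sqrt2$, then $E_8(0,0,0)$ has $w,y,z>0$ by \eqref{eq:ab}, and small parameters with $t_1>t_2$ give $x>0$. Thus $V_8\neq\emptyset$.

Now fix $q_f\in V_n^*$, with its type-$n$ candidate and the vector $p(0)$ of Lemma~\ref{lem:adj}. Let $q(\ell)$ be any optimal path to $\pm q_f$, with control $u$, and put $p(\ell)=\bar q(\ell)p(0)q(\ell)$. Near $q_f$ we have $D=f_n$. Insert at $\ell$ a short segment with control $\xi\in\cU$. The value of $D$ at the endpoint grows by at most the added cost, so \eqref{eq:grad} gives $p(\ell)\cdot\xi\le1$. Deleting a short interval at a Lebesgue point of $u$ similarly gives $p(\ell)\cdot u(\ell)\ge1$. Hence \eqref{eq:max} holds almost everywhere.

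Condition \eqref{eq:max} determines $u=u_1\qi+u_2\qj$ wherever $p_1p_2\ne0$. Moreover, $dp_1/d\ell=-2p_3u_2$ and $dp_2/d\ell=2p_3u_1$. So a zero of $p_1$ or $p_2$ with $p_3\ne0$ is crossed transversally, and the continuation is unique. The path therefore agrees with the candidate entirely if the candidate has only tight turns. Otherwise it agrees up to the start of the $G$ or $T$ segment and, arguing backward, from the end of that segment.

That segment has angle $2m<\pi$. In the $G$ case, $\mathbf{X_v}$ must cover the spherical distance $2m$ in time $2m$. It must follow the minimizing arc at unit speed, which forces $v=1$ and $u_g=0$. In the $T$ case the same argument applies to $\mathbf{N_v}$, whose speed is at most $U$.
\end{proof}

\begin{prop}\label{prop:diam}
For $U\ge1$, the maximum of $D$ is $K=2\gamma+\chi/r$, and it is attained at $\qk$.
\end{prop}
\begin{proof}
By \eqref{eq:half}, $E_2(\gamma,\chi,\gamma)=e^{\gamma b}\qk e^{\gamma b}=\qk$, and this path costs $K$. It is a limit of type-2 candidates ending in $\cO$. For $U>1$, the points $E_2(\gamma,m,\gamma)$ with $0<m<\chi$ have $w=s\sin\delta\sin2\gamma$, $y=\kappa\sin\delta\sin^2\gamma$ and $z=\cos\delta$, all positive, and lowering $t_2$ slightly gives $x>0$. For $U=1$, take $m=0$ and $0<t_2<t_1<\pi/2$. Proposition~\ref{prop:syn} gives $D(\qk)=K$.

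By convexity, $\arcsin(\theta\rho)\le\theta\arcsin\rho$ for $\theta,\rho\in[0,1]$. Apply this to $\cos\gamma=\sin\chi/\sqrt2$ and to $\cos\chi=\sqrt2\,r\sin\gamma$. We obtain $\pi/2-\gamma\le\chi/(2r)$ and $\pi/2-\chi\le2r\gamma$, that is,
\[
K\ge\pi,\qquad K\ge\pi/(2r).
\]
By continuity of $D$, it remains to show that $f_n\le K$ on $V_n$ for $n\ge1$. We use the coordinate formulas in the Appendix.

\emph{Types 1 and 3.} For type 1, $w>0$ gives $t_+<\pi/2-\arctan(r\tan m)$. The function $m/r-\arctan(r\tan m)$ is increasing, so $\ell_1<\pi/(2r)$. Likewise $\ell_3<\pi/(2s)\le\pi/(2r)$.

\emph{Types 2 and 4.} For type 2, $w>0$ gives $\ell_2<\Phi(t_+)$, where
\[
\Phi(t)=t+\frac1r\arctan\frac{s^2+r^2\cos t}{r\sin t}.
\]
With $\rho=1-\cos t$,
\[
\Phi'(t)=\frac{s^2\rho(1-r^2\rho)}{1-r^2s^2\rho^2}.
\]
On $(0,2\gamma)$ we have $\rho<1/s^2\le1/r^2$. So $\Phi$ increases there, and its limit at $2\gamma$ is $K$. For type 4, $w>0$ gives $r^2+s^2\cos t_+>0$, that is, $t_+<2\gamma$. The same argument with $r$ and $s$ exchanged gives $\ell_4<2\gamma$.

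\emph{Types 5--7.} On $\cO$ we have $\re W_{bb}<0$. For type 5 this gives $t_+<\pi/2$, so $\ell_5<\pi$. For type 7 it gives $\tan(t_+-\gamma)<r\tan\delta$, so $t_+<\gamma+\delta/r$ and $\ell_7<K$. For type 6, $w>0$ gives $t_+<\gamma$, so $\ell_6<K$.

\emph{Type 8.} Here $t_+<\gamma<\pi/3$. Since
\[
\frac{\chi-m}{r}>\frac{\pi/2-\chi}{r}\ge\frac{\cos\chi}r=\sqrt2\sin\gamma>\gamma,
\]
we get $\ell_8<K$.

\emph{Types 9 and 10.} For type 9, $S^2<\min\{1/(2s^2),1/(4r^2)\}\le3/4$. With \eqref{eq:t9}, this gives $\ell_9<2\pi/3+\pi/4<\pi$. Finally, $\ell_{10}<4m<\pi$.
\end{proof}

Combining Propositions~\ref{prop:syn}--\ref{prop:diam} with the symmetries, and adding up the last column of Table~\ref{tab:types} over the nonempty types, we obtain the main result.

\begin{thm}\label{thm:main}
For the spherical CRS problem with $U\ge1$, the following hold.
\begin{enumerate}
\item Every terminal configuration is reached in minimum time by a symmetric image of a candidate.
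\item A candidate of type 1--8 that ends in $\cO$ is optimal. A candidate of type 9 or 10 that ends in $\cO$ is optimal if and only if no candidate of the other of these two types reaches the same point sooner.
\item The optimal path is unique for almost every terminal configuration.
\item The symmetric images of the nonempty types 1--10 comprise 32 words if $U=1$, 48 words if $1<U\le\sqrt2$, and 52 words if $U>\sqrt2$. Each is the word of the unique optimal path on a nonempty open set of terminal configurations.
\item The least number of segments that suffices for all terminal configurations is four if $U\le\sqrt2$ and five if $U>\sqrt2$.
\item The largest minimum time is
\[
T_{\max}(U)=2\arccos\frac1U+\frac{2}{\sqrt{1+U^2}}\arccos\Big(-\frac1{U^2}\Big).
\]
It is attained at $\mathbf{R_f}=\operatorname{diag}(-1,1,-1)$ by $L^+_\beta G^+_{2\chi}R^+_\beta$.
\end{enumerate}
\end{thm}

In the plane, the CRS problem always has an optimal path with $|v|=1$ \cite{st}. On the sphere this fails.

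\begin{cor}\label{cor:rs}
Let $U\ge1$ and restrict the speed to $v\in\{-1,1\}$. No shortest path exists to a configuration in the nonempty open set $V_3\cup V_4$, or to its symmetric images.
\end{cor}
\begin{proof}
We have $e^{m\qi}=\lim_{k\to\infty}(e^{ma/(2sk)}e^{-mb/(2sk)})^k$, and each of these products costs $m/s$. Since $a,b$ generate the Lie algebra, the Chow--Rashevskii theorem allows the remaining endpoint error to be removed by tight turns whose cost tends to zero. So the infimum for the RS vehicle equals the CRS minimum. A shortest RS path would then be CRS-optimal. By Proposition~\ref{prop:unique}, the only CRS-optimal path contains a turn in place.
\end{proof}

\begin{rem}\label{rem:small}
The Appendix of \cite{li} maps the problem with $0<U<1$ to the problem with bound $1/U$. The map exchanges $G$ and $T$ segments, permutes the tight turns and multiplies time by $U$. Theorem~\ref{thm:main} carries over accordingly. In particular, $T_{\max}(U)=T_{\max}(1/U)/U$, and four segments suffice exactly for $1/\sqrt2\le U\le\sqrt2$.
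\end{rem}

\section{Path Generation and Numerical Example}\label{sec:gen}
Given $\mathbf{R_f}$, take the absolute values of the coordinates of its quaternion. For each type, the modulus of $W_{AB}$ in Table~\ref{tab:end} gives $m$, and the two arguments give $t_+$ and $t_-$. For type 7, for instance,
\[
m=\chi-\arcsin\frac{|Z_{bb}|}{s},\qquad t_-=\gamma-\arg(\iota Z_{bb}),
\]
\[
t_+=\gamma-\arg\frac{W_{bb}}{-r\sin\delta+\iota\cos\delta}.
\]
If no coordinate vanishes, the search stops at the first of types 1--8 whose parameters lie in $\overline P_n$. If there is none, the faster available candidate of types 9 and 10 is optimal. If a coordinate vanishes, one takes the fastest of all candidates. Any angle left undetermined in that case does not affect the cost, because the coordinate that contains $t_+$ is nonzero for a nontrivial candidate. Finally, a symmetry restores the original signs.

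In the example of \cite{li}, $U=3$ and five feasible paths are compared. The best is $R^-|R^+G^+L^+$, with angles $1.4008$, $1.6821$, $0.0160$, $0.0864$. Exchanging $L$ and $R$ gives a path of type 7 with $(t_1,m,t_2)\approx(0.700,0.008,0.043)$. These values lie in $P_7$, since $\gamma\approx0.841$ and $\chi\approx1.231$. By Table~\ref{tab:end}, the endpoint is
\[
(w,x,y,z)\approx(0.163,\ 0.936,\ 0.035,\ 0.310)\in\cO .
\]
Theorem~\ref{thm:main} certifies this path without reference to the other four. Its time is about $1.018$, while $T_{\max}(3)\approx3.526$.

\section{Conclusion}\label{sec:concl}
For $U\ge1$, we have turned the sufficient lists for the spherical CRS vehicle into an optimal synthesis. Up to symmetry and a null set, the regions of the ten path types cover the configuration space, and the only overlap is between the two types with four tight turns. This gives a minimal list, the critical turning rate $\sqrt2$ and the largest minimum time.

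Two matters remain implicit. The surface on which types 9 and 10 tie is given only by the equation $f_9=f_{10}$. Also, on the exceptional null set we provide an optimal path but do not list all of them.

\appendix[Faces of the parameter polytopes]
All formulas below follow from Table~\ref{tab:end} and the definitions of $Z_{AB},W_{AB}$. We call a face of $\overline P_n$ \emph{excluded} if its image misses $\cO$.

\subsection{Excluded faces}
\emph{Type 1.} We have $z=s\sin m\sin t_-$ and $w=\cos m\cos t_+-r\sin m\sin t_+$. The first excludes $t_1=0$, $t_2=\gamma$ and $m=0$. The second excludes $m=\pi/2$.

\emph{Type 2.} We have $x=s\cos m\sin t_-$, which excludes $t_1=0$, $t_2=\gamma$ and $m=\pi/2$. Also
\[
w=(r^2\cos t_++s^2\cos t_-)\cos m-r\sin m\sin t_+ .
\]

\emph{Type 3.} We have $z=-r\sin m\sin t_-$ and $w=\cos m\cos t_+-s\sin m\sin t_+$. These exclude every face except $t_1=0$.

\emph{Type 4.} We have $y=-r\cos m\sin t_-$, which excludes $t_2=0$, $t_1=\pi/2$ and $m=\pi/2$. The face $t_2=\pi/2$ is excluded by
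\[
w=(r^2\cos t_-+s^2\cos t_+)\cos m-s\sin m\sin t_+ .
\]

\emph{Type 5.} All five faces appear in Table~\ref{tab:pairs}.

\emph{Type 6.} The formula
\begin{equation}\label{eq:w6}
w=s\sin\delta\sin(\gamma-t_+)-\kappa\cos\delta\sin(\gamma-t_1)\sin t_2
\end{equation}
shows that $w>0$ requires $\delta>0$ and $t_+<\gamma$. This excludes $m=\chi$, $t_1=\gamma$ and $t_2=\gamma$.

\emph{Type 7.} The faces $m=\chi$ and $t_1=\gamma$ are excluded by
\begin{align}
w&=s\sin\delta\sin(\gamma-t_-),\label{eq:w7}\\
y&=\kappa\sin\delta\sin(\gamma-t_1)\sin t_2+s\cos\delta\sin(\gamma-t_+).\notag
\end{align}

\emph{Type 8.} We have $x=s\cos\tau\sin t_-$, which excludes $t_1=0$, $t_2=\gamma$ and $\tau=\pi/2$. Further,
\[
y=r\cos\tau\sin(2\gamma-t_+)-\sin\tau\cos(2\gamma-t_+).
\]
Since $\tan\tau\ge\cot\chi=r\tan\gamma$, the condition $y>0$ requires $t_+<\gamma$. This excludes $t_1=\gamma$.

\emph{Type 9.} We have $x=s(1-h_r)\sin t_-$, which excludes $t_1=0$, $t_2=m$ and $h_r=1$.

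\emph{Type 10.} We have $y=-r(1-h_s)\sin t_-$, which excludes $t_2=0$, $t_1=m$ and $h_s=1$.

\emph{Type 0.} With $\theta_i=\tan t_i$,
\begin{align}
\frac{y}{r\cos t_1\cos t_2}={}&(1-h_s)(S-\theta_1\cos m)\notag\\
&-\theta_2(1+h_s)\cos m\notag\\
&-\theta_1\theta_2S(1+h_s-4r^2h_s).\label{eq:y0}
\end{align}
The formula for $x/(s\cos t_1\cos t_2)$ is obtained by exchanging $r$ with $s$ and $\theta_1$ with $\theta_2$. On $\overline P_0$ we have $h_s\le1$ and $h_r\le r^2/s^2$. Hence
\[
1+h_s-4r^2h_s\ge0,\qquad 1+h_r-4s^2h_r\ge\frac{1-\kappa^2}{s^2}\ge0 .
\]
So $t_1=m$, $t_2=m$ and $h_s=1$ are excluded, and both expressions are nonincreasing in $\theta_1$ and $\theta_2$. When $0<h_s<1$ we have $m<\pi/4$, and then
\begin{align*}
w&=\cos m\cos t_++S(1-2r^2h_s)\sin t_+>0,\\
z&=2\kappa S^2(\cos m\cos t_-+\lambda^2S\sin t_-)>0 .
\end{align*}
Thus an endpoint in $\cO$ stays in $\cO$ when $t_1$ or $t_2$ decreases, and $E_0(0,m,0)\in\cO$ whenever $0<h_s<1$.

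\subsection{Paired faces}
In each row of Table~\ref{tab:pairs}, the two faces describe the same concatenation of segments. We check that a path on one face that ends in $\cO$ also satisfies the bounds of the other face. The bounds coincide except in the following cases.

1) For the pairs $(1,6)$, $(2,7)$ and $(5,7)$, formulas \eqref{eq:w6} and \eqref{eq:w7} show that $w>0$ forces $\delta>0$. This is the bound $m<\chi$ of types 6 and 7.

2) For the pair $(7,8)$, $x>0$ forces $\tau<\pi/2$, which is the bound $m<2\chi-\pi/2$. For $(9,8)$, $x>0$ forces $h_r=2/U^2<1$, so $P_8\ne\emptyset$.

3) For the pair $(5,9)$, $x>0$ forces $h_r<1$. For $(5,10)$ and $(9,0)$, $y>0$ forces $h_s<1$, by \eqref{eq:y0} in the latter case.

4) For the pair $(2,5)$, $x>0$ forces $t_2<t_1$ in type 2. This is the bound $t_2<m$ of type 5.

5) The face $m=0$ of type 4 consists of the paths $e^{-t_1b}e^{ta}$, for which
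\[
y=r\sin(t-t_1),\qquad w=\cos t_1\cos t-\lambda^2\sin t_1\sin t .
\]
Here $y>0$ gives $t_1<t$. So for $t\le\gamma$ the path lies on the face $t_2=0$ of type 5, with $m=t$. For $t\ge\gamma$, the condition $w>0$ and $\cot\gamma=\lambda$ give $U>1$ and $t_1<\gamma$. Also $t-\gamma\le\pi/2-\gamma\le\gamma$. So the path lies on the face $m=0$ of type 6, with $t_2=t-\gamma$. Conversely, on that face of type 6, $w>0$ forces $t=\gamma+t_2<\pi/2$.

\begin{thebibliography}{99}
\bibitem{li} S. Li, D. P. Kumar, S. Darbha, and Y. Zhou, ``Time-optimal convexified Reeds-Shepp paths on a sphere,'' arXiv:2504.00966, 2025.
\bibitem{billig} Y. Billig, ``Optimal attitude control with two rotation axes,'' arXiv:1409.3102, 2014.
\bibitem{dubins} L. E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{Amer. J. Math.}, vol. 79, no. 3, pp. 497--516, 1957.
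\bibitem{rs} J. A. Reeds and L. A. Shepp, ``Optimal paths for a car that goes both forwards and backwards,'' \emph{Pacific J. Math.}, vol. 145, no. 2, pp. 367--393, 1990.
\bibitem{st} H. J. Sussmann and G. Tang, ``Shortest paths for the Reeds-Shepp car: A worked out example of the use of geometric techniques in nonlinear optimal control,'' Rutgers Univ., Tech. Rep. SYCON-91-10, 1991.
\bibitem{sl} P. Sou\`eres and J.-P. Laumond, ``Shortest paths synthesis for a car-like robot,'' \emph{IEEE Trans. Autom. Control}, vol. 41, no. 5, pp. 672--688, 1996.
\bibitem{darbha} S. Darbha, A. Pavan, K. R. Rajagopal, S. Rathinam, D. W. Casbeer, and S. G. Manyam, ``Optimal geodesic curvature constrained Dubins' paths on a sphere,'' arXiv:2203.16426, 2022.
\bibitem{linhong} L. Li, Q. Feng, Y. Liang, and K. Li, ``An analytic solution to the optimal spherical Dubins path problem with geodesic curvature constraints,'' arXiv:2601.01174, 2026.
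\bibitem{aiello} C. D. Aiello, M. Allegra, B. Hemmerling, X. Wang, and P. Cappellaro, ``Algebraic synthesis of time-optimal unitaries in SU(2) with alternating controls,'' arXiv:1410.4975, 2014.
\bibitem{sigalotti} M. Sigalotti, ``Bounds on time-optimal concatenations of arcs for two-input driftless 3D systems,'' arXiv:1911.10811, 2019.
\bibitem{br} U. Boscain and F. Rossi, ``Invariant Carnot-Caratheodory metrics on $S^3$, $SO(3)$, $SL(2)$ and lens spaces,'' arXiv:0709.3997, 2007.
\bibitem{bz} V. Berestovskii and I. Zubareva, ``Sub-Riemannian distance on Lie groups $SU(2)$ and $SO(3)$,'' arXiv:1411.4718, 2014.
\bibitem{bolt} V. G. Boltyanskii, ``Sufficient conditions for optimality and the justification of the dynamic programming method,'' \emph{SIAM J. Control}, vol. 4, no. 2, pp. 326--361, 1966.
\end{thebibliography}

\end{document}
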